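# The Exact Regret of Learning a Real Option and the Value of Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real option model of Dianetti, Ferrari and Xu when the profit function $\pi$ and the drift are unknown, and cash flows are observed, with noise of intensity $\varsigma$, only until exit. Under the shape conditions of that model and a tail condition, the minimax regret over $N$ episodes is asymptotic to
$$\frac{\varsigma^2\,\log^2N}{24\,(\rho\kappa-\pi(b^*))},$$
where $\rho$ is the discount rate, $\kappa$ the exit payoff and $b^*$ the optimal threshold. The lower bound covers all adaptive randomized stopping rules, and a rule that never randomizes attains it. We also determine, with its constant, the best final accuracy compatible with any polynomial regret budget. Reflection policies of entropy-regularized type attain this whole frontier. A temperature $n^{-\nu}$ in episode $n$ causes polynomial regret when $\nu<1/2$, but it improves the leading-order accuracy only when $\nu<1/6$.

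## 1. Introduction

The decision of when to abandon a project is a standard application of optimal stopping in economics. When the profit function is known, the firm exits as soon as an economic indicator falls to a threshold. When it is unknown, exit has a second effect: the firm never sees what it would have earned below that threshold.

Dianetti, Ferrari and Xu [1, 2] respond to this difficulty by rewarding randomized exit times with their cumulative residual entropy, weighted by a temperature $\lambda$. For a geometric Brownian motion, they solve the regularized problem explicitly and prove that an exact policy iteration converges. Their motivation is that randomization gathers information. This paper asks how much that information is worth, and which temperature a learner should use.

The question is delicate because the model sits at a critical point. The optimal threshold is the zero of a weighted average of the net profit over the continuation region. The optimal rule visits all of this region, so exploration may seem unnecessary. However, the weight is largest at the threshold, while the time spent at distance $u$ from the threshold is proportional to $u$. The variance of the natural estimator therefore contains the divergent integral $\int_0 du/u$. Both smoothness of the profit and a positive temperature cut off this divergence, and the two effects compete.

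We make two contributions. The first is a pair of lower bounds with sharp constants. For profits of smoothness $s\ge2$, every strategy has worst-case regret at least
$$(1-o(1))\,\frac{\varsigma^2\log^2N}{8(s+1)\Delta},\qquad \Delta:=\rho\kappa-\pi(b^*).$$
The shape conditions of [1] amount to a bound on the second derivative, so they give $s=2$ and the constant $24$. The dynamics enter only through $b^*$, and the initial state does not enter at all. Moreover, a strategy with regret $O(N^r)$, $0<r<1$, ends with a stopping rule whose worst-case loss is at least
$$(1-o(1))\,\frac{\varsigma^2}{4\Delta}\min\Big\{1-r,\ \frac1{s+1}\Big\}\frac{\log N}{N}.$$

The second contribution is an algorithm that attains both bounds without knowing the drift, the profit or the horizon. It reflects at a linearized version of the boundary found in [1]. At zero temperature it has the optimal regret, and at temperature proportional to $n^{-(1-r)/2}$ it attains the second bound. Thus entropy regularization cannot reduce the leading term of the regret. It is, however, an optimal way to exchange regret for final accuracy. For $s=2$ the exchange yields a gain only beyond a regret of order $N^{2/3}$.

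**Related literature.** Entropy-regularized stopping is developed in [1, 2] through singular controls and in [3] through stopping intensities. These works analyze the regularized problem and policy iteration. They do not determine the statistical cost of learning.

For diffusions with an unknown nonparametric drift, [4, 5, 6] treat ergodic impulse, reflection and stopping problems by alternating exploration and exploitation. Their cumulative regret bounds are powers of the horizon. With finitely many unknown parameters, logarithmic or nearly logarithmic bounds are available; see [7] for regular controls and [8] for trading bands. An exact minimax constant for the last-success problem with one unknown parameter is obtained in [9].

The nearest result is due to Ankirchner and Thiel [10]. For a parking problem with an unknown Poisson intensity, observed until stopping, they show that the minimax regret of threshold rules has order $\log N$. We find a different order for a diffusion, identify the constant, and allow arbitrary stopping times. We are not aware of an earlier exact minimax regret constant for a nonparametric stopping problem.

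Several ideas come from elsewhere. Averages are known to lose the parametric rate when the sampling density vanishes [11, 12]. In those works the density is given, whereas here the learner controls it and it vanishes at the point being estimated. Our lower bounds use the van Trees inequality [13], which is applied to regret in [14]. Our algorithm is an adaptive stochastic approximation in the spirit of Lai and Robbins [15]. The conflict between cumulative and final regret is studied for bandits in [16].

Section 2 sets up the learning problem. Section 3 states the lower bounds, and Section 4 presents the algorithm with the matching upper bounds. The proofs are in Section 5, and Section 6 concludes.

## 2. The real option problem with unknown profit

Let $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$ with $X_0=x_0>0$, where $\sigma,\rho,\kappa>0$ and $\mu<\rho$. Put
$$Z:=\log X,\qquad z_0:=\log x_0,\qquad f(z):=\pi(e^z)-\rho\kappa .$$
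The payoff of a stopping time, the value, and the loss of a stopping time are
$$J(\tau):=\mathbb E\int_0^\tau e^{-\rho t}f(Z_t)\,dt,\qquad V:=\sup_\tau J(\tau),\qquad \ell(\tau):=V-J(\tau).$$
We allow stopping times of any filtration in which $W$ is a Brownian motion. Terms containing $e^{-\rho\tau}$ are zero on $\{\tau=\infty\}$. Write $\tau_a:=\inf\{t:Z_t\le a\}$. Let $\alpha>1$ and $-\beta<0$ be the roots of $\frac12\sigma^2r(r-1)+\mu r=\rho$, so that $\alpha\beta=2\rho/\sigma^2$.

We keep the conditions of [1], with fixed constants $K>1$ and $\theta\in(0,1)$.

**Assumption 2.1.** The profit $\pi\in C([0,\infty))\cap C^2((0,\infty))$ is concave and nondecreasing, $\pi(0)=0$, the function $x\pi'(x)$ is strictly increasing, and $\pi(x)\le K(1+x^\theta)$.

At $x=e^z$ we have $f'=x\pi'\le\pi$ and $f''=x\pi'+x^2\pi''$. Hence
$$0\le f''(z)\le f'(z)\le K(1+e^{\theta z}).\tag{2.1}$$
Define
$$\Phi(z):=\alpha\int_0^\infty e^{-\alpha u}f(z+u)\,du,\qquad\text{so that}\qquad \Phi'=\alpha(\Phi-f)>0 .$$
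The function $\Phi$ increases from $-\rho\kappa$ to $\infty$. Its zero $a^*$ gives the optimal threshold $b^*=e^{a^*}$; see Proposition 3.1. The running loss at the threshold is
$$\Delta:=-f(a^*)=\Phi'(a^*)/\alpha>0 .$$

Fix $s\ge2$, $M>0$, and compact intervals $\mathcal M\subset(-\infty,\rho)$ and $I=[\underline a,\bar a]\subset(-\infty,z_0)$. With $k=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives of order $0,\dots,k$ and the $(s-k)$-Hölder seminorm of the $k$th derivative.

**Definition 2.2.** The class $\mathcal P_s$ consists of the pairs $(\mu,\pi)$ such that Assumption 2.1 holds, $\mu\in\mathcal M$, $a^*\in I$ and $\Delta\ge1/M$. If $s>2$, we also require $\|f\|_{C^s([\underline a,\bar a+1])}\le M$.

For $s=2$, this norm is already bounded by (2.1). The same inequalities give $0\le\Phi''\le\Phi'$, and so $\Phi'(z)\ge\alpha\Delta e^{-(a^*-z)^+}$. Throughout the class we therefore have
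$$\underline d\le\Phi'\le\bar d,\qquad 0\le\Phi''\le\bar d\qquad\text{on }[\underline a-1,z_0],\tag{2.2}$$
where $\underline d:=e^{\underline a-\bar a-1}/M$ and $\bar d:=K\big(1+x_0^\theta/(1-\theta)\big)$.

### 2.1. Exploration via reflection boundaries

Reflection at a nondecreasing boundary $g$ means that, given the path, the probability of not having stopped by time $t$ is $g(\min_{u\le t}Z_u)$. Equivalently, one draws a level $B$ with distribution function $g$ and stops at $\tau_B$. In our notation, the optimal boundary at temperature $\lambda$ in [1, Theorem 3.1] is
$$g_\lambda(z)=\min\{1,\ e^{\Phi(z)/\lambda-1}\}.\tag{2.3}$$
This formula motivates the algorithm but is not used in the proofs.

### 2.2. Episodes and regret

The learner knows $\sigma,\rho,\kappa,x_0$ and the constants defining $\mathcal P_s$, but not $(\mu,\pi)$. Knowing $\sigma$ is no restriction, since it can be read from the quadratic variation of any path.

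Episode $n$ has a copy $Z^n$ of $Z$, a Brownian motion $\widetilde W^n$, a uniform variable $U_n$ on $[0,1]$, and an exponential lifetime $\zeta_n$ of rate $\rho$. All of these are independent. The lifetime represents discounting. The cumulative net cash flow is
$$R^n_t=\int_0^tf(Z^n_u)\,du+\varsigma\widetilde W^n_t,\qquad\varsigma>0 .$$
The learner chooses an exit time $\tau_n$ and observes $(Z^n,R^n)$ up to $T_n:=\tau_n\wedge\zeta_n$. Let $\mathcal H_n$ be the history of the first $n$ episodes, including $U_1,\dots,U_n$.

A *strategy* specifies each $\tau_n$ as a measurable function of the history $\mathcal H_{n-1}$, of $U_n$ and, in a nonanticipating way, of $(Z^n,R^n)$. In particular, the learner may randomize and may learn during an episode. Let $\ell_n$ be the loss of $\tau_n$ computed conditionally on $\mathcal H_{n-1}$. After $N$ episodes the learner recommends one more rule $\tau_{N+1}$. The *regret* and the *final loss* are
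$$\mathcal R_N:=\sum_{n=1}^N\mathbb E\,\ell_n=NV-\mathbb E\sum_{n=1}^NR^n_{T_n},\qquad \mathcal S_N:=\mathbb E\,\ell_{N+1}.$$

**Remark 2.3.** The simulator in [1] returns one total reward per path, without observation noise, and can be started anywhere. Our protocol describes a firm that always starts from $x_0$, records its cash flows, and bears the cost of its experiments.

## 3. The cost of learning the exit threshold

Let $G_\tau$ be the density of the measure $A\mapsto\mathbb E\int_0^\tau e^{-\rho t}\mathbf 1_A(Z_t)\,dt$, and set
$$\gamma(v):=\frac2{\sigma^2}e^{-\beta(z_0-v)},\qquad \Psi(z):=\frac2{\alpha\sigma^2}\int_{a^*}^ze^{-\beta(z-v)}\Phi(v)\,dv .$$
The substitution $u=|z-v|$ shows that $\Psi$ decreases to zero on $(-\infty,a^*]$ and increases on $[a^*,\infty)$.

The next proposition relates the loss of an arbitrary rule to where it spends its time and where it stops. Its first assertion is classical, and part (c) is the argument of Beibel and Lerche [17].

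**Proposition 3.1.** *Let $(\mu,\pi)\in\mathcal P_s$. Then $\tau_{a^*}$ is optimal, and*
$$\ell(\tau_a)=\frac1\alpha\int_{a^*}^a\gamma(v)\Phi(v)\,dv,\qquad a\le z_0.\tag{3.1}$$
*There is a constant $C$, uniform over $\mathcal P_s$, such that every stopping time $\tau$ with loss $\ell$ satisfies:*

- *(a)* $G_\tau(a^*+u)\le\gamma(a^*+u)\,u+C\sqrt\ell$ *for all* $u\ge0$;
- *(b)* $\mathbb E\,e^{-\rho\tau}\ge e^{-\beta(z_0-a^*)}-C(\sqrt\ell+\ell)$;
- *(c)* $\ell\ge\mathbb E[e^{-\rho\tau}\Psi(Z_\tau)]$.

Our lower bounds are local. Take $(\mu,\pi_\circ)\in\mathcal P_s$, with net profit $f_\circ$ and optimal level $a_\circ$. Let $\mathcal N_\varepsilon$ be the set of models with drift $\mu$ and net profit $f_\circ+\psi$, where $\psi\in C^2(\mathbb R)$ is supported in $[a_\circ-\varepsilon,a_\circ+\varepsilon]$ and $\|\psi\|_{C^s}\le\varepsilon$. We call $(\mu,\pi_\circ)$ *interior* if $\mathcal N_\varepsilon\subset\mathcal P_s$ for some $\varepsilon>0$.

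For example, $\pi_\circ(x)=x^\theta$ satisfies $0<f_\circ''<f_\circ'$. It is therefore interior when $a_\circ$ lies in the interior of $I$ and $M$ is large. From now on,
$$\nu_s:=\frac1{2s+2}.$$

**Theorem 3.2 (Lower bounds).** *Let $(\mu,\pi_\circ)$ be interior, with $\mathcal N_\varepsilon\subset\mathcal P_s$. For each $N$, choose any strategy, possibly depending on $N$, $\mu$ and $\pi_\circ$. Then*
$$\liminf_{N\to\infty}\ \sup_{\mathcal N_\varepsilon}\ \frac{\Delta\,\mathcal R_N}{\log^2N}\ \ge\ \frac{\varsigma^2}{8(s+1)}.\tag{3.2}$$
*If moreover $\sup_{\mathcal N_\varepsilon}\mathcal R_N=O(N^{1-2\nu})$ for some $\nu\in(0,1/2)$, then*
$$\liminf_{N\to\infty}\ \sup_{\mathcal N_\varepsilon}\ \frac{\Delta\,N\mathcal S_N}{\log N}\ \ge\ \frac{\varsigma^2}2\min\{\nu,\nu_s\}.\tag{3.3}$$

The unfavorable profit need not change with the horizon.

**Corollary 3.3.** *In the setting of Theorem 3.2, fix a strategy that does not depend on $N$. Consider the Banach space of $\psi\in C^2(\mathbb R)$ supported in $[a_\circ-\varepsilon,a_\circ+\varepsilon]$ with $\|\psi\|_{C^s}<\infty$. For all $\psi$ in a dense $G_\delta$ subset of a ball around zero, the net profit $f_\circ+\psi$ gives*
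$$\limsup_{N\to\infty}\frac{\Delta\,\mathcal R_N}{\log^2N}\ge\frac{\varsigma^2}{8(s+1)}.$$

The upper bounds will require the tail condition
$$2\theta<\alpha\qquad\text{for every }\mu\in\mathcal M.\tag{3.4}$$
It always holds when $\theta\le1/2$. Apart from the case of equality, it cannot be weakened.

**Proposition 3.4.** *Suppose that $(\mu,x^\theta)\in\mathcal P_s$ has $a^*$ in the interior of $I$, $\Delta>1/M$ and $2\theta>\alpha$. Then there is $c>0$ such that, for all large $N$, every strategy has $\sup_{\mathcal P_s}\mathcal R_N\ge cN^{2\theta/\alpha-1}$.*

## 4. The reinforcement learning algorithm

### 4.1. Updating the reflection boundary

The learner keeps estimates $a_n$ of $a^*$, $D_n$ of $\Phi'(a_n)$, and $\hat\mu_n$ of $\mu$. Put $\bar\eta:=\min\{1,(z_0-\bar a)/2\}$. The temperature is
$$\lambda_n=\lambda n^{-\nu},\qquad 0<\lambda\le\underline d\,\bar\eta,\quad \nu\in[0,\infty).$$
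We also allow $\lambda_n\equiv0$, and denote this choice by $\nu=\infty$. Let $\eta_n:=\lambda_n/D_n$.

Replacing $\Phi(z)$ by $D_n(z-a_n)$ in (2.3) and removing the far left tail gives
$$g_n(z):=\min\{1,\ e^{(z-a_n)/\eta_n-1}\}\,\mathbf 1_{\{z\ge a_n-1\}}.$$
At zero temperature, $g_n:=\mathbf 1_{[a_n,\infty)}$. Define
$$\Gamma_n(z):=\int_{-\infty}^{z\wedge z_0}g_n(v)\,\gamma(v)\,e^{\alpha(v-a_n)}\,dv .$$
Let $\hat\Gamma_n$ and $\hat\alpha_n$ denote $\Gamma_n$ and $\alpha$ computed with $\hat\mu_n$ in place of $\mu$.

Cash flows observed very near $a_n$ would receive very large weights, so we replace them by an extrapolation. Fix a function $\omega$ that is zero on $(-\infty,\frac12)$, one on $(1,\infty)$, and a polynomial on $[\frac12,1]$, such that
$$\int_0^1(\omega(v)-1)\,v^j\,dv=0\qquad\text{for all integers }0\le j<s.\tag{4.1}$$
Set $h_n:=n^{-\nu_s}$ and $w_n:=1/\log(n+2)$. Write $\Pi_A$ for the projection onto an interval $A$, and read $0/0$ as $0$.

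**Algorithm 1.** Choose $a_1\in I$, $D_1\in[\underline d,\bar d]$ and $\hat\mu_1\in\mathcal M$. For $n=1,2,\dots$:

1. Reflect at $g_n$. That is, exit at the level $B_n:=a_n+\max\{\eta_n(1+\log U_n),-1\}$.

2. Compute
$$\hat\Phi_n:=\hat\alpha_n\int_0^{T_n}\frac{\omega\big((Z^n_t-a_n)/h_n\big)}{\hat\Gamma_n(Z^n_t)}\,dR^n_t,\qquad \hat f_n:=\frac2{w_n}\int_0^{T_n}\frac{\mathbf 1_{[w_n/2,\,w_n]}(Z^n_t-a_n)}{\hat\Gamma_n(Z^n_t)}\,dR^n_t .$$

3. Update the level by
$$a_{n+1}:=\Pi_I\Big(a_n-\frac{\hat\Phi_n}{nD_n}\Big).$$

4. Let $Q_n$ be the projection of $\hat\alpha_n(\hat\Phi_n-\hat f_n)$ onto $[-n^{1/8},n^{1/8}]$. Let $D_{n+1}$ be the average of the last $\lceil n^{1/3}\rceil$ values $Q_j$, projected onto $[\underline d,\bar d]$.

5. With $T'_j:=\zeta_j\wedge\inf\{t:Z^j_t\le\bar a+\bar\eta\}$, set
$$\hat\mu_{n+1}:=\Pi_{\mathcal M}\bigg(\frac{\sigma^2}2+\frac{\sum_{j\le n}(Z^j_{T'_j}-z_0)}{\sum_{j\le n}T'_j}\bigg).$$

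After $N$ episodes, recommend $\tau_{a_{N+1}}$.

Since $B_j\le\bar a+\bar\eta$, we have $T_j'\le T_j$. The last step therefore uses only observed data.

### 4.2. Regret and the choice of temperature

**Theorem 4.1 (Upper bounds).** *Assume (3.4). For Algorithm 1, the following statements hold uniformly over $\mathcal P_s$.*

*(i) If $\nu\in(0,\infty]$, then*
$$\mathcal S_N\le\Big(\frac{\varsigma^2}{2\Delta}\min\{\nu,\nu_s\}+o(1)\Big)\frac{\log N}N.$$
*If $\nu=0$, then $\mathcal S_N=O(1/N)$.*

*(ii) If $\nu\in[1/2,\infty]$, then*
$$\mathcal R_N\le\Big(\frac{\varsigma^2}{8(s+1)\Delta}+o(1)\Big)\log^2N.$$

*(iii) If $\nu\in[0,1/2)$, then $\mathcal R_N\asymp N^{1-2\nu}$.*

Theorems 3.2 and 4.1 together give our main result.

**Theorem 4.2 (Exact regret and exact frontier).** *Assume (3.4), and suppose that $\mathcal P_s$ has an interior point. Then*
$$\lim_{N\to\infty}\ \inf_{\text{strategies}}\ \sup_{\mathcal P_s}\ \frac{\Delta\,\mathcal R_N}{\log^2N}=\frac{\varsigma^2}{8(s+1)},$$
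*and Algorithm 1 attains this limit at zero temperature.*

*Let $r\in(0,1)$. Among sequences of strategies with $\sup_{\mathcal P_s}\mathcal R_N=O(N^r)$, the smallest value of $\limsup_N\sup_{\mathcal P_s}\Delta N\mathcal S_N/\log N$ is*
$$\frac{\varsigma^2}4\min\Big\{1-r,\ \frac1{s+1}\Big\},$$
*and Algorithm 1 attains it with $\nu=(1-r)/2$. Both statements remain true with $\mathcal P_s$ replaced by any $\mathcal N_\varepsilon\subset\mathcal P_s$.*

For $s=2$, the worst-case behavior of Algorithm 1 is as follows.

| Temperature exponent | Regret $\mathcal R_N$ | Limit of $\Delta N\mathcal S_N/\log N$ |
|---|---|---|
| $1/2\le\nu\le\infty$ | $\sim\varsigma^2\log^2N/(24\Delta)$ | $\varsigma^2/12$ |
| $1/6\le\nu<1/2$ | $\asymp N^{1-2\nu}$ | $\varsigma^2/12$ |
| $0\le\nu<1/6$ | $\asymp N^{1-2\nu}$ | $\nu\varsigma^2/2$ |

**Remark 4.3 (Power profits).** For $\pi(x)=x^\theta$ we have $\Phi(z)=\frac\alpha{\alpha-\theta}e^{\theta z}-\rho\kappa$, so $\Delta=\rho\kappa\theta/\alpha$. The example in [1] has $\theta=\rho=0.5$, $\mu=\sigma=0.2$ and $\kappa=5$. Then $\alpha\approx2.23>2\theta$, and the minimax regret near this model is asymptotically about $0.074\,\varsigma^2\log^2N$ when $s=2$.

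## 5. Detailed Proofs

The positive constants $c,C$ may change from line to line. They never depend on $n$, $N$ or the history.

### 5.1. Proof of Proposition 3.1

For $a\in[-\infty,\infty)$, set
$$G^a(y,z):=\frac2{\sigma^2}\int\mathbf 1_{\{a<v<y\wedge z\}}\,e^{-\beta(y-v)-\alpha(z-v)}\,dv.\tag{5.1}$$
Evaluating the integral shows that $G:=G^{-\infty}$ is the usual $\rho$-resolvent density of the Brownian motion with drift $Z$. It is Lipschitz in $z$ with constant $2/\sigma^2$. By the strong Markov property,
$$G_\tau(z)=G(z_0,z)-\mathbb E[e^{-\rho\tau}G(Z_\tau,z)].\tag{5.2}$$
Thus $G_\tau\ge0$ is Lipschitz with constant $4/\sigma^2$. Since $\mathbb E_ye^{-\rho\tau_a}=e^{-\beta(y-a)}$ for $y\ge a$, the same formula identifies $G^a$ as the resolvent density of $Z$ killed at $a$.

All integrals of $f$ below converge absolutely, because $\theta<\alpha$. Fubini's theorem gives
$$\int G^a(y,z)f(z)\,dz=\frac2{\alpha\sigma^2}\int_a^ye^{-\beta(y-v)}\Phi(v)\,dv,\qquad y\ge a.\tag{5.3}$$

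For $z\ge a^*$ and every $y$, (5.1) yields $G(y,z)=G^{a^*}(y,z)+e^{-\alpha(z-a^*)}G(y,a^*)$. Hence, for $z\geq a^*$,
$$G_\tau(z)=G^{a^*}(z_0,z)-\mathbb E[e^{-\rho\tau}G^{a^*}(Z_\tau,z)]+e^{-\alpha(z-a^*)}G_\tau(a^*).\tag{5.4}$$
Integrate against $f$ over $[a^*,\infty)$. The last term contributes nothing, since $\Phi(a^*)=0$. We obtain
$$J(\tau)=\Psi(z_0)-\mathbb E[e^{-\rho\tau}\Psi(Z_\tau);\,Z_\tau\ge a^*]+\int_{-\infty}^{a^*}fG_\tau .$$
As $\Psi\ge0$ and $f\le-\Delta$ on $(-\infty,a^*]$, this proves $V=\Psi(z_0)=J(\tau_{a^*})$. Formula (3.1) now follows from (5.3).

The same identity and the Lipschitz bound give
$$\frac\ell\Delta\ \ge\ \int_{-\infty}^{a^*}G_\tau\ \ge\ \frac{\sigma^2}8\,G_\tau(a^*)^2.\tag{5.5}$$
Part (a) follows from (5.4), (5.5) and $G^{a^*}(z_0,a^*+u)\le\gamma(a^*+u)u$. Part (b) follows from (5.4), (5.5) and the identities
$$\mathbb Ee^{-\rho\tau}=1-\rho\int G_\tau,\qquad \rho\int G^{a^*}(z_0,z)\,dz=1-e^{-\beta(z_0-a^*)}.$$

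For (c), formula (5.3) with $a=-\infty$ gives $\int G(y,z)f(z)\,dz=\Psi(y)-Ae^{-\beta y}$ for a constant $A>0$. By (5.2),
$$\ell=\mathbb E[e^{-\rho\tau}\Psi(Z_\tau)]+A\big(e^{-\beta z_0}-\mathbb Ee^{-\rho\tau-\beta Z_\tau}\big).$$
The last term is nonnegative, because $e^{-\rho t-\beta Z_t}$ is a positive martingale. ∎

### 5.2. Proof of Theorem 3.2

Quantities associated with $\pi_\circ$ carry the subscript $\circ$. Put $\gamma_\circ:=\gamma(a_\circ)$ and $p_\circ:=e^{-\beta(z_0-a_\circ)}=\sigma^2\gamma_\circ/2$. Constants may depend on $\pi_\circ$ and $\varepsilon$.

*Step 1: Perturbations that move with their own threshold.* Choose $\chi\in C_c^\infty((\frac12,2))$ with $\chi\ge0$ and $\sum_{j\in\mathbb Z}\chi(2^ju)=1$ for $u>0$. The functions $\phi_j(u):=\chi(2^ju)/u$ each have integral $\log2$.

Let $j_0:=\lceil\log_2\log N\rceil$ and $j_2:=\lceil\log_2N\rceil$. Define
$$\psi_\vartheta:=\sum_{j=j_0}^{j_2}\vartheta_j\phi_j,\qquad|\vartheta_j|\le t_j:=\varepsilon'2^{-j(s+1)}.$$
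We have $\phi_j(u)=2^j\phi_0(2^ju)$, and each point lies in at most two of the supports. Since $s\ge2$, it follows that
$$\|\psi_\vartheta\|_{C^s}\le C\varepsilon',\qquad\|\psi_\vartheta\|_\infty+\|\psi'_\vartheta\|_\infty\le C2^{-j_0}\le C/\log N.\tag{5.6}$$
Fix $\varepsilon'$ so that the first bound is at most $\varepsilon$. Define $a_\vartheta$ and $f_\vartheta$ by
$$\Phi_\circ(a_\vartheta)+\alpha\int_0^\infty e^{-\alpha u}\psi_\vartheta(u)\,du=0,\qquad f_\vartheta(z):=f_\circ(z)+\psi_\vartheta(z-a_\vartheta).\tag{5.7}$$
Then $r_N:=\sup_\vartheta|a_\vartheta-a_\circ|\to0$, and these models belong to $\mathcal N_\varepsilon$ for large $N$. By construction $\Phi_\vartheta(a_\vartheta)=0$, so $a_\vartheta$ is the optimal level for $f_\vartheta$. The differences $f_\vartheta-f_\circ$, $\Phi_\vartheta'-\Phi_\circ'$ and $\Delta_\vartheta-\Delta_\circ$ tend to zero uniformly.

Let the variables $\vartheta_j/t_j$ be independent with density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. This density has Fisher information $10$. Write $q$ for the density of $\vartheta$, and $\bar{\mathbb E}$ for expectation over both $\vartheta$ and the data.

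In Steps 2–4, fix $\delta>0$ and consider integers $n\le N$ and $j_1$ such that
$$N^\delta\le2^{j_1}\le n^{\nu_s},\qquad 4^{j_1}\sup_\vartheta\mathcal R_n\le Cn.\tag{5.8}$$
All $o(1)$ terms refer to $N\to\infty$. They are uniform in $\vartheta$, $n$, $j_1$ and the history.

*Step 2: Extracting an estimator from a stopping rule.* We construct a bounded $\mathcal H_n$-measurable statistic $\hat a$, not depending on $\vartheta$, such that in model $\vartheta$
$$\ell_{n+1}\ge\Big(\frac{\gamma_\circ\Delta_\circ}2-o(1)\Big)(\hat a-a_\vartheta)^2.\tag{5.9}$$

Fix the history. Then $\tau=\tau_{n+1}$ is a fixed functional of the new episode. Let $\mathsf P_\vartheta$ and $\mathsf P_\circ$ be the laws of $(U,\zeta,(Z_t,R_t)_{t\le\zeta})$ in the two models, and let $\Lambda:=d\mathsf P_\vartheta/d\mathsf P_\circ$. Under $\mathsf P_\circ$, given $(U,\zeta,Z)$, the variable $\log\Lambda$ is Gaussian with mean $-v/2$ and variance $v\le\varsigma^{-2}\|f_\vartheta-f_\circ\|_\infty^2\,\zeta$. Since $\zeta$ is exponential,
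$$\mathsf E_\circ|\Lambda-1|+\mathsf E_\circ|\Lambda^{-1}-1|=o(1).\tag{5.10}$$

Let $F:=\{\tau<\zeta\}$. On $F$, let $Y$ be the projection of $Z_\tau$ onto $I_N:=[a_\circ-r_N,a_\circ+r_N]$. Set $\hat a:=\mathsf E_\circ[Y\mid F]$, or $\hat a:=a_\circ$ if $F$ is null.

If $\ell_{n+1}>r_N$, then (5.9) holds because $(\hat a-a_\vartheta)^2\le4r_N^2$. Suppose instead that $\ell_{n+1}\le r_N$. Proposition 3.1(b) and (5.10) then give $\mathsf P_\circ(F)\ge p_\circ-o(1)$.

On $I_N$ we have $\Psi_\vartheta(z)=(\Delta_\circ/\sigma^2+o(1))(z-a_\vartheta)^2$. Monotonicity gives $\Psi_\vartheta(Z_\tau)\ge\Psi_\vartheta(Y)$. Proposition 3.1(c) and the Cauchy–Schwarz inequality therefore yield
$$\ell_{n+1}\ge\Big(\frac{\Delta_\circ}{\sigma^2}-o(1)\Big)\mathsf E_\circ[\Lambda(Y-a_\vartheta)^2;F]\ge\Big(\frac{\Delta_\circ}{\sigma^2}-o(1)\Big)\frac{\mathsf P_\circ(F)^2}{\mathsf E_\circ[\Lambda^{-1};F]}\,(\hat a-a_\vartheta)^2.$$
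By (5.10), the last fraction is at least $p_\circ-o(1)$. This proves (5.9).

*Step 3: Bounding the information by the regret.* Put
$$\partial:=\sum_{j=j_0}^{j_1}\frac{\partial}{\partial\vartheta_j},\qquad\phi:=\sum_{j=j_0}^{j_1}\phi_j,\qquad L:=\int\phi=(j_1-j_0+1)\log2.$$
The function $\phi$ is supported in $[2^{-j_1-1},2^{1-j_0}]$ and satisfies $0\le\phi(u)\le1/u$ there. Also $L=(1+o(1))j_1\log2\to\infty$ and $L\le\log N$.

Differentiating (5.7) gives
$$\partial a_\vartheta=-(1+o(1))\frac L{\Delta_\circ},\qquad\partial f_\vartheta(z)=\phi(z-a_\vartheta)-\psi'_\vartheta(z-a_\vartheta)\,\partial a_\vartheta.\tag{5.11}$$
The last product is bounded, by (5.6). Hence $(\partial f_\vartheta)^2(a_\vartheta+u)\le\phi(u)^2+C\phi(u)+C$. We also have
$$\int u\,\phi(u)^2du\le L,\qquad\int u\,\phi(u)\,du\le C,\qquad\int(\phi^2+\phi)\le C2^{j_1}.$$
By Proposition 3.1(a) and $\int G_\tau\le1/\rho$, any rule with loss $\ell$ in model $\vartheta$ satisfies
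$$\int(\partial f_\vartheta)^2G_\tau\le(\gamma_\circ+o(1))L+C2^{j_1}\sqrt\ell+C.$$

Apply this conditionally in each episode. Since $\sum_{k\le n}\mathbb E_\vartheta\sqrt{\ell_k}\le\sqrt{n\mathcal R_n}$, condition (5.8) gives
$$\mathbb E_\vartheta\sum_{k\le n}\int_0^{T_k}(\partial f_\vartheta)^2(Z^k_t)\,dt\le(\gamma_\circ+o(1))\,nL.\tag{5.12}$$

*Step 4: The van Trees inequality.* Let $\Lambda_\vartheta$ be the Girsanov density on $\mathcal H_n$ of model $\vartheta$ with respect to model $\circ$. The function $f_\vartheta-f_\circ$ has two bounded derivatives in $\vartheta$, and $T_k\le\zeta_k$. Kolmogorov's criterion therefore provides a version of $\Lambda_\vartheta$ that is $C^1$ in $\vartheta$. In model $\vartheta$,
$$\partial\log\Lambda_\vartheta=\frac1\varsigma\sum_{k\le n}\int_0^{T_k}\partial f_\vartheta(Z^k_t)\,d\widetilde W^k_t .$$
This score is centered, and (5.12) bounds its variance. The information of the prior is
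$$\bar{\mathbb E}(\partial\log q)^2=10\sum_{j=j_0}^{j_1}t_j^{-2}\le C2^{j_1(2s+2)}\le Cn=o(nL).$$

Since $q$ vanishes on the boundary of its support, integration by parts gives
$$\bar{\mathbb E}\big[(\hat a-a_\vartheta)\,\partial\log(q\Lambda_\vartheta)\big]=\bar{\mathbb E}\,\partial a_\vartheta .$$
By the Cauchy–Schwarz inequality, (5.11) and (5.12),
$$\bar{\mathbb E}(\hat a-a_\vartheta)^2\ge(1-o(1))\frac{\varsigma^2L}{n\gamma_\circ\Delta_\circ^2}.$$
When this is inserted in (5.9), the factor $\gamma_\circ$ cancels:
$$\bar{\mathbb E}\,\ell_{n+1}\ge(1-o(1))\,\frac{\varsigma^2}{2\Delta_\circ}\,\frac{j_1\log2}n.\tag{5.13}$$

*Step 5: Choosing the scales.* For (3.3), take $n=N$ and $j_1=\lfloor\min\{\nu,\nu_s\}\log_2N\rfloor$. Then (5.8) holds. The claim follows from (5.13) and $\Delta_\vartheta\to\Delta_\circ$.

For (3.2), we may disregard the values of $N$ with $\sup_\vartheta\mathcal R_N>\log^3N$. Fix $\delta'\in(0,1)$. For each $n\in[N^{\delta'},N)$, the choice $j_1=\lfloor\nu_s\log_2n\rfloor$ satisfies (5.8) with $\delta=\delta'\nu_s/2$ once $N$ is large. The prior does not depend on $n$, so we can sum (5.13):
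$$\sup_\vartheta\mathcal R_N\ge(1-o(1))\frac{\varsigma^2\nu_s}{2\Delta_\circ}\sum_{N^{\delta'}\le n<N}\frac{\log n}n=(1-\delta'^2-o(1))\frac{\varsigma^2\nu_s}{4\Delta_\circ}\log^2N.$$
Letting $\delta'\downarrow0$ proves (3.2). ∎

### 5.3. Proof of Corollary 3.3

Choose an open ball $O$ around zero, of radius at most $\varepsilon$, on which $|a^*-a_\circ|<\varepsilon/2$. Every neighborhood of a point of $O$ contains a set $\mathcal N_{\varepsilon''}$ centered at that point. By Theorem 3.2, the sets
$$O_k:=\bigcup_{N\ge k}\Big\{\psi\in O:\ \Delta\mathcal R_N>\Big(\frac{\varsigma^2}{8(s+1)}-\frac1k\Big)\log^2N\Big\}$$
are dense in $O$.

They are also open. Indeed, $V$ and $\Delta$ are continuous in $\psi$. The law of $N$ complete episodes is continuous in total variation, as in (5.10). The payoffs $\int_0^{T_n}f(Z^n_t)\,dt$ are dominated by $C\int_0^{\zeta_n}(1+e^{\theta Z^n_t})\,dt$, an integrable variable whose law does not depend on $\psi$. Hence $\mathcal R_N$ is continuous in $\psi$.

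By Baire's theorem, $\bigcap_kO_k$ is the required set. ∎

### 5.4. Proof of Proposition 3.4

Let $z_N:=z_0+\alpha^{-1}\log(2N)$. With $\chi$ as in Section 5.2, set
$$f_0(z):=e^{\theta z}-\rho\kappa,\qquad f_1(z):=f_0(z)+\varepsilon e^{\theta z}\chi(z-z_N).$$
For a small $\varepsilon$ independent of $N$, we have $0<f_1''<f_1'$, and the growth bound holds because $K>1$. On $I$ we have $\Phi_1-\Phi_0\asymp d_N:=N^{\theta/\alpha-1}$. Thus both models lie in $\mathcal P_s$ for large $N$, and their optimal levels differ by at least $cd_N$. By (2.2) and monotonicity, $\Psi_0+\Psi_1\ge cd_N^2$ on $\mathbb R$.

Drive both models with the same random variables. An episode reaches $z_N$ within its lifetime with probability $1/(2N)$. For $n\le N$, with probability at least $1/2$, none of the first $n-1$ episodes does so, and the two histories coincide.

Condition on such a past, and let $\ell_n^0,\ell_n^1$ be the two losses. By Proposition 3.1(b), either $\ell_n^0\ge c$, or the learner in model $0$ exits before $\zeta_n$ with probability at least $c$. In the second case, with probability at least $c-1/(2N)$, the learner exits before $\zeta_n$ at the same point in both models. Proposition 3.1(c) then gives $\ell_n^0+\ell_n^1\ge cd_N^2$. This inequality also holds in the first case. Taking expectations and summing over $n$ proves the claim. ∎

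### 5.5. Proof of Theorem 4.1

Constants are uniform over $\mathcal P_s$, but may depend on $\lambda$, $\nu$ and $\omega$. Constants $C_\delta$ also depend on a small $\delta>0$. Write $\mathbb E_n:=\mathbb E[\,\cdot\mid\mathcal H_{n-1}]$ and
$$y_n:=\Phi(a_n),\qquad e_n:=n^{-1/2}+|\hat\mu_n-\mu|,\qquad L_n:=\min\{\nu,\nu_s\}\log n,\qquad\Sigma:=\frac{\varsigma^2\alpha^2}{\gamma(a^*)}.$$
Both $y_n$ and $e_n$ are bounded, and $|y_n|\asymp|a_n-a^*|$ by (2.2). Using (3.4), fix $p\in(2,3)$ with $p\theta<\min_{\mathcal M}\alpha$.

*Step 1: The drift estimate.* The pairs $(T_j',W^j_{T_j'})$ are independent and identically distributed, with $\mathbb ET_j'\ge c$ and $T_j'\le\zeta_j$. Before projection, the error of $\hat\mu_{n+1}$ is $\sigma\sum_{j\le n}W^j_{T_j'}/\sum_{j\le n}T_j'$. The numerator has second moment at most $Cn$. By Chebyshev's inequality, the denominator exceeds $cn$ outside an event of probability $C/n$. Hence
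$$\mathbb Ee_n^2\le C/n.\tag{5.14}$$

On $[\underline a-1,z_0]$, the logarithm of $\gamma(v)e^{\alpha(v-a_n)}$ is uniformly Lipschitz in $\mu$. Therefore $\hat\alpha_n/\alpha$, $\hat\Gamma_n/\Gamma_n$ and their reciprocals are $1+O(e_n)$, uniformly on $(a_n,\infty)$.

*Step 2: Estimates for one episode.* We prove that
$$|\mathbb E_n\hat\Phi_n-y_n|\le Ce_n,\qquad\mathbb E_n|\hat\Phi_n|^p\le C\log^{p/2}(2n),\tag{5.15}$$
$$\mathbb E_n\hat\Phi_n^2\le\big(\Sigma+\delta+Ce_n+C|y_n|\big)L_n+C_\delta,\tag{5.16}$$
$$|\mathbb E_n\hat f_n-f(a_n)|\le C(w_n+e_n),\qquad\mathbb E_n\hat f_n^2\le Cw_n^{-2}.\tag{5.17}$$

The level $B_n$ has distribution function $g_n$. Averaging (5.1) over $B_n$ shows that the conditional occupation density of episode $n$ is $e^{-\alpha(z-a_n)}\Gamma_n(z)$. Thus
$$\mathbb E_n\hat\Phi_n=\alpha\int_0^\infty\omega(u/h_n)\,e^{-\alpha u}f(a_n+u)\,du+O(e_n).$$
By (4.1) and Taylor's formula on $[0,h_n]$, the first term is $y_n+O(h_n^{s+1})$. Since $h_n^{s+1}=n^{-1/2}$, this proves the first part of (5.15). The same occupation formula gives the first part of (5.17).

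Next, $g_n=1$ to the right of $a_n+\eta_n$, and $g_n\ge e^{-2}$ to the right of $a_n-\eta_n$. With $u_0:=z_0-a_n\ge2\bar\eta$, we obtain for $u>0$
$$\Gamma_n(a_n+u)\ge\gamma(a_n)\big((u\wedge u_0)-\eta_n\big)^+,\qquad\Gamma_n(a_n+u)\ge c\big((u\wedge u_0)+\eta_n\big).\tag{5.18}$$
Consequently,
$$\int_0^\infty\frac{\omega(u/h_n)^2e^{-\alpha u}}{\Gamma_n(a_n+u)}\,du\le\frac1{\gamma(a_n)}\log^+\frac{u_0}{h_n+\eta_n}+C\le\frac{L_n}{\gamma(a_n)}+C.\tag{5.19}$$
Here we used the first bound of (5.18) on $[h_n+2\eta_n,u_0]$. The second bound shows that $[h_n/2,h_n+2\eta_n]$ and $[u_0,\infty)$ contribute $O(1)$.

We now control the fluctuations of the path. By (5.1), for $u>0$,
$$\sup_yG^{B_n}(y,a_n+u)\le\frac2{\sigma^2}\big(u+\eta_n|\log U_n|\big).$$
If $a_n+u\le z_0+1$, the right side is at most $C(1+|\log U_n|)\,\Gamma_n(a_n+u)$, by (5.18). Given $B_n$, Kac's moment formula [18] bounds the fourth moment of $\int_0^{T_n}\varphi(Z_t^n)\,dt$, for $\varphi\ge0$, by $4!\,\big(\sup_y\int G^{B_n}(y,z)\varphi(z)\,dz\big)^4$. Averaging over $U_n$, we find
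$$\mathbb E_n\Big(\int_0^{T_n}\frac{\varphi}{\Gamma_n}(Z_t^n)\,dt\Big)^4\le C\Big(\int\varphi\Big)^4\tag{5.20}$$
for every $\varphi\ge0$ vanishing outside $(a_n,z_0+1]$.

Above $z_0$, the function $1/\Gamma_n$ is bounded. Since $p\theta<\alpha$, Minkowski's inequality gives
$$\Big\|\int_0^{\zeta_n}(1+e^{\theta Z^n_t})\,dt\Big\|_{L^p}\le\int_0^\infty e^{-\rho t/p}\,\big\|1+e^{\theta Z_t^n}\big\|_{L^p}\,dt\le C.\tag{5.21}$$

Split $\hat\Phi_n$ into its $dt$ part and its $d\widetilde W^n$ part.

- By (5.20) and (5.21), the $dt$ part has conditional $L^p$ norm at most $C$.
- By (5.18), and by (5.20) with $\varphi(a_n+u)=C/u$ for $h_n/2\le u\le u_0+1$, the quadratic variation of the second part has conditional $L^2$ norm at most $C\log(2n)$. The time spent above $z_0+1$ adds at most $C\zeta_n$ to it.
- By Itô's isometry and Step 1, the conditional variance of the second part is at most $(1+Ce_n)\varsigma^2\alpha^2$ times the left side of (5.19).

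The first two facts and the Burkholder–Davis–Gundy inequality complete (5.15). The first and third give (5.16), because $\gamma(a^*)/\gamma(a_n)\le1+C|y_n|$.

For $\hat f_n$, the $dt$ part is bounded in $L^2$ by (5.20). The martingale part has conditional variance at most $Cw_n^{-2}\int_{w_n/2}^{w_n}du/u$. This completes (5.17).

*Step 3: The slope estimate.* Let $A_n:=\Phi'(a_n)/D_n$, which is positive, bounded and $\mathcal H_{n-1}$-measurable. We claim that
$$\mathbb P(|A_n-1|>\delta)\le C_\delta/n.\tag{5.22}$$

By (5.15) and (5.17), the projection in the definition of $Q_j$ changes the conditional mean by at most $Cj^{-1/8}\log^2(j+2)$. Since $\Phi'=\alpha(\Phi-f)$, it follows that
$$|\mathbb E_jQ_j-\Phi'(a_j)|\le Ce_j+o(1),$$
where the $o(1)$ term is deterministic.

Let $m\asymp n^{1/3}$ be the length of the window defining $D_n$. With sums over $n-m\le j<n$, (2.2) gives
$$|D_n-\Phi'(a_n)|\le\Big|\frac1m\sum_j(Q_j-\mathbb E_jQ_j)\Big|+\frac Cm\sum_je_j+C\sum_j\frac{|\hat\Phi_j|}j+o(1).$$
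By the Azuma–Hoeffding inequality, the first term exceeds $\delta$ with probability at most $2\exp(-c\delta^2n^{1/12})$. By (5.14) and (5.15), the next two terms have second moments at most $C/n$ and $Cm^2n^{-2}\log(2n)\le C/n$. Chebyshev's inequality proves (5.22).

*Step 4: The recursion for the level.* Extend $\Phi|_I$ to a $C^1$ function $\widetilde\Phi$ that is affine on each side of $I$. Its zero lies in $I$, so the projection can only decrease $|\widetilde\Phi|$. With $t:=\hat\Phi_n/(nD_n)$, we get
$$|y_{n+1}|\le|\widetilde\Phi(a_n-t)|=\Big|y_n-\frac{A_n\hat\Phi_n}n+\xi\Big|,\qquad|\xi|\le C\min\{|t|,t^2\}.$$
Expand the square, using $|t\xi|+\xi^2\le C|t|^p$, and apply Taylor's formula to the $p$th power. This gives
$$y_{n+1}^2\le y_n^2-\frac{2A_n}ny_n\hat\Phi_n+\frac{A_n^2+C|y_n|}{n^2}\hat\Phi_n^2+\frac{C|\hat\Phi_n|^p}{n^p},\tag{5.23}$$
$$|y_{n+1}|^p\le|y_n|^p-\frac{pA_n}n|y_n|^{p-2}y_n\hat\Phi_n+\frac{C|y_n|^{p-2}}{n^2}\hat\Phi_n^2+\frac{C|\hat\Phi_n|^p}{n^p}.\tag{5.24}$$

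We use the following form of Chung's lemma. Suppose that $k>1$, that $H_n\ge0$ is nondecreasing, and that $0\le u_{n+1}\le(1-k/n)u_n+H_n/n^2$ for $n\ge n_0\ge k$, with $u_{n_0}\geq0$. Then
$$u_n\le\frac1n\Big(\frac{H_n}{k-1}+n_0u_{n_0}\Big),\qquad n\ge n_0.\tag{5.25}$$
This follows by induction from $(n-1)/n^2\le1/(n+1)$.

Since $p>2$ and $e_n$ is bounded, Young's inequality gives
$$C|y_n|^{p-1}e_n\le\delta|y_n|^p+C_\delta e_n^2,\qquad C|y_n|^{p-2}\frac{\log(2n)}n\le\delta|y_n|^p+\frac{C_\delta}n.$$
Take expectations in (5.24) and use (5.14), (5.15) and (5.22) with a small fixed $\delta$. We obtain
$$\mathbb E|y_{n+1}|^p\le\Big(1-\frac3{2n}\Big)\mathbb E|y_n|^p+\frac C{n^2}.$$
By (5.25),
$$\mathbb E|y_n|^p\le C/n.\tag{5.26}$$

In particular, $\mathbb E(|y_n|+e_n)\to0$. Now take expectations in (5.23), using (5.14)–(5.16), (5.22) and $C|y_n|e_n\le\delta y_n^2+C_\delta e_n^2$. For $n$ large, depending on $\delta$,
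$$\mathbb Ey_{n+1}^2\le\Big(1-\frac{2-3\delta}n\Big)\mathbb Ey_n^2+\frac{(\Sigma+C\delta)L_n+C_\delta}{n^2}.$$
A second application of (5.25) yields
$$\mathbb Ey_n^2\le\frac{(\Sigma+C\delta)L_n+C_\delta}n.\tag{5.27}$$

*Step 5: From the level to the regret.* Substitute $y=\Phi(v)$ in (3.1). Since $\gamma/\Phi'$ is Lipschitz on $I$ and $\Phi'(a^*)=\alpha\Delta$,
$$\ell(\tau_{a_n})=\frac{\gamma(a^*)}{2\alpha^2\Delta}\,y_n^2+O(|y_n|^3).$$
By (5.26) and (5.27),
$$\mathbb E\,\ell(\tau_{a_n})\le\Big(\frac{\varsigma^2}{2\Delta}+C\delta\Big)\frac{L_n}n+\frac{C_\delta}n.\tag{5.28}$$
Taking $n=N+1$ proves (i), because $\delta$ is arbitrary.

On $[\underline a-1,z_0]$, the function $a\mapsto\ell(\tau_a)$ has a bounded second derivative, and its first derivative is $O(|\Phi(a)|)$. Also $\mathbb E_n(B_n-a_n)^2\le C\lambda_n^2$. With (5.27), this gives
$$\mathbb E\,\ell_n\le\mathbb E\,\ell(\tau_{a_n})+C\lambda_n\sqrt{\frac{\log(2n)}n}+C\lambda_n^2 .$$
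If $\nu\ge1/2$, the last two terms sum to $O(\log^{3/2}N)$. Summing (5.28) then proves (ii).

If $\nu<1/2$, the right side sums to $O(N^{1-2\nu})$. For the reverse inequality, (3.1) and (2.2) give $\ell(\tau_a)\ge c(a-a^*)^2$ on $[\underline a-1,z_0]$. Since $\eta_n\le1$, the conditional variance of $B_n$ is at least $c\eta_n^2$. Hence $\ell_n\ge c\lambda_n^2$, which proves (iii). ∎

## 6. Conclusion

We have determined the leading term of the minimax regret for a real option with unknown profit, and the exact trade-off between regret and final accuracy. Both are governed by the linear decay of the occupation density at the exit threshold. For minimizing regret, extrapolation from the continuation region suffices and zero temperature is optimal. For a learner who accepts polynomial regret, reflection at the linearized entropy-regularized boundary is as accurate, to leading order, as any other form of exploration.

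The results are asymptotic, and the neglected terms are smaller only by logarithmic factors, so the constants may become accurate slowly. We have not treated the borderline case $2\theta=\alpha$, unknown smoothness $s$, or feedback limited to one total reward per episode.
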